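\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\app}{\mathit{app}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Sublinear Time Approximation Scheme\\
for Bin Packing with Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of bin packing is a list of $n$ sizes in $(0,1]$, with total size
$s$, to be placed in as few unit bins as possible. Beigel and Fu showed that,
for every fixed $\tau\in(0,1)$, uniform sampling gives with probability at
least $3/4$ a number between $\Opt$ and $(1+\tau)\Opt+1$ in
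$O\big(n(\log n)(\log\log n)/s+(1/\tau)^{O(1/\tau)}\big)$ time. We give a short
proof of this theorem and remove the factor $(\log n)(\log\log n)$. As in their
work, $n$ is known, arithmetic has unit cost, the implied constant depends on
$\tau$, and the whole list is read when $s$ is bounded in terms of $\tau$. The
algorithm chooses a sampling rate from one waiting time, solves one linear
program on the sample, and scales the answer. The analysis consists of
Kolmogorov's maximal inequality and three elementary facts about packings.
\end{abstract}

\section{Introduction}

In the bin packing problem we are given a list $S$ of sizes
$a_1,\ldots,a_n\in(0,1]$, and we ask for the least number $\Opt(S)$ of unit
bins that hold them. The problem is NP-hard. Fernandez de la Vega and
Lueker~\cite{FL81} gave a linear time asymptotic approximation scheme. It sets
the small items aside, rounds the large items to a few sizes, and solves the
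linear program of Gilmore and Gomory~\cite{GG61}. Batu, Berenbrink and
Sohler~\cite{BBS09} estimated $\Opt(S)$ in sublinear time, using samples drawn
with probability proportional to size.

Beigel and Fu~\cite{BF10} showed that uniform samples suffice when the total
size $s=\sum_i a_i$ is large. For fixed accuracy their algorithm takes
$O(n(\log n)(\log\log n)/s)$ time, and they gave an $\Omega(n/s)$ lower bound.
They estimate the populations of $O(\log n)$ size classes in doubling phases,
select approximate quantiles of the large items, and convert a packing of the
quantiles into an estimate for the input. Lists with few large items need a
separate analysis. Fu, Li and Peng~\cite{FLP12} used similar phases to estimate
$s$ alone in $O(n(\log\log n)/s)$ time. Cormode and Vesel\'y~\cite{CV19} round
the items by a deterministic quantile summary in the streaming model.

We prove the main theorem of~\cite{BF10} with none of these steps, and obtain
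$O(n/s)$ time for fixed accuracy. The point is that sampling already does the
rounding. A sample in which each large item is repeated $w$ times has few
distinct sizes, and one maximal inequality shows that it needs about as many
bins as the large items of the input.

The ingredients are known. Our three packing lemmas are forms of arguments
in~\cite{FL81,GG61}, and we prove them in full. Estimating a mean by a waiting
time is inverse sampling; see~\cite{DKLR00,Huber13}. Kolmogorov--Smirnov
statistics are a classical tool in the probabilistic analysis of
packing~\cite{BD85,CL91}. The closest use of a repeated sample that we know is
by Darmasubramanian, Jha, Khan and Sreenivas~\cite{DJKS26}, in online bin
packing. They are given a random $p$-fraction of the input with
$p=\Omega(s^{-1/20})$, repeat it $1/p$ times, and analyze the result through
linear grouping, the configuration linear program and Bernstein's inequality.
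Our contribution is a short argument that needs no grouping and works at a rate
of order $1/s$, which the algorithm finds by itself.

Section~\ref{model-sec} describes the model and the method.
Section~\ref{sampling-sec} analyzes the sample. The main result is
Theorem~\ref{main-thm} in Section~\ref{results-sec}. Section~\ref{det-sec}
contains the packing lemmas, and Section~\ref{full-sec} gives the full
algorithm and completes the proof.

\section{Model of Computation and Overview of the Method}\label{model-sec}

The algorithm knows $n$ but not $s$. In unit time it can draw a \emph{uniform
sample}, that is, the size $a_i$ for an independent uniformly random index $i$.
As in~\cite{BF10}, it may also read the whole list in $O(n)$ time. Arithmetic on
real numbers, including floors and logarithms, has unit cost, and so does drawing
a uniform random number from $(0,1)$. Implied constants are absolute unless we
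say otherwise.

\begin{definition}
Let $\eps\in(0,1/7)$.
\begin{itemize}
\item An item is \emph{large} if its size exceeds $\eps$, and \emph{small}
otherwise. The list of large items of $S$ is $L$. Note that $|L|\le s/\eps$.
\item For a list $R$ and a positive integer $w$, the list $wR$ consists of $w$
copies of $R$.
\item For a list $A$, let $N_A(t)$ be the number of its items of size at least
$t$. The \emph{distance} between two lists is
$d(A,B)=\max_{t}|N_A(t)-N_B(t)|$.
\end{itemize}
\end{definition}

\subsection{Overview of the Method}

Up to a factor $1/(1-\eps)$ and one bin, $\Opt(S)$ equals $\max(\Opt(L),s)$. So
it is enough to estimate $\Opt(L)$ and $s$ with additive error $O(\eps s)$. We
sample at a rate $1/w$, where $w$ is of order $\eps^3s$, and let $R$ be the list
of large samples. Then $d(wR,L)\le\eps s$, and the optima of two lists differ by
at most their distance. Since $R$ has only $O(\eps^{-4})$ items, a small linear
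program estimates $\Opt(wR)$. The same sample also estimates $s$.

\subsection{Standard Tools}

The proof of the main theorem uses Markov's inequality, basic facts about linear
programs (existence of basic optimal solutions and solvability in polynomial
time~\cite{Schrijver86}), and the following two facts.

\begin{fact}[Kolmogorov's inequality; see~\cite{Feller68}]\label{kolmogorov}
If $Y_1,\ldots,Y_k$ are independent with mean zero and finite variance, and
$x>0$, then
\[
\Pr\Big[\max_{j\le k}|Y_1+\cdots+Y_j|\ge x\Big]\le
\frac{1}{x^2}\sum_{i=1}^k\mathrm{Var}(Y_i).
\]
\end{fact}

\begin{fact}[Poisson sampling]\label{poisson}
Draw $Q$ uniform samples, where $Q$ is a Poisson variable with mean $\mu$. The
numbers of times that the $n$ items are drawn are independent Poisson variables,
each with mean and variance $\mu/n$.
\end{fact}

Indeed, counts $k_1,\ldots,k_n$ with sum $k$ occur with probability
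$\frac{e^{-\mu}\mu^k}{k!}\cdot\frac{k!}{n^k\prod_i k_i!}
=\prod_i\frac{e^{-\mu/n}(\mu/n)^{k_i}}{k_i!}$.
We generate $Q$ in $O(Q+1)$ time by adding independent exponential variables of
mean one and counting the partial sums below $\mu$.

\section{Random Sampling for Bin Packing}\label{sampling-sec}

This section contains all the probability needed for the main theorem. The first
step below finds $s$ up to a constant factor, which is enough to choose the rate.

\medskip
\noindent\textbf{Algorithm Draw-Sample$(\eps,n,S)$}

\noindent Input: $\eps\in(0,1/7)$ and a list $S$ of $n$ items.

\noindent Output: a triple $(w,R,\sigma)$, or the word ``scan''.

\noindent Steps:
\begin{enumerate}
\item Draw uniform samples, accepting each with probability equal to its size,
until one is accepted. Let $T$ be the number drawn.
\item Let $w:=\lfloor \eps^3n/(400T)\rfloor$. If $w<2/\eps^2$, output ``scan''
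and stop.
\item Draw $Q$ new uniform samples, where $Q$ is Poisson with mean $n/w$. Let
$\sigma$ be their total size, and let $R$ list the large ones, with repetitions.
Output $(w,R,\sigma)$.
\end{enumerate}
\noindent\textbf{End of Algorithm}

\begin{lemma}\label{sampling-lemma}
With probability at least $3/4$, Draw-Sample takes $O(\eps^{-3}n/s)$ time and
one of the following holds.
\begin{enumerate}
\item[(i)] It outputs ``scan'', and $s=O(\eps^{-5})$.
\item[(ii)] It outputs $(w,R,\sigma)$ with
\[
d(wR,L)\le\eps s,\qquad |w\sigma-s|\le\eps s,\qquad
|R|\le\eps s,\qquad |R|=O(\eps^{-4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each draw in step 1 is accepted with probability $s/n$. The union bound gives
$\Pr[T<n/(20s)]\le 1/20$. Since $E[T]=n/s$, Markov's inequality gives
$\Pr[T>20n/s]\le1/20$. Condition on any value of $T$ with
\[
s/20\le n/T\le 20s .
\]
Then step 1 takes $O(n/s)$ time. If $w<2/\eps^2$, then
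$s\le 20n/T<8000(w+1)/\eps^3=O(\eps^{-5})$, so (i) holds. Otherwise, because
$\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\begin{equation}\label{w-range}
\eps^3s/16000\le w\le\eps^3s/20 .
\end{equation}

For the analysis, number the items so that $a_1\ge\cdots\ge a_n$. Let $X_i$ be
the number of times item $i$ is drawn in step 3. By Fact~\ref{poisson}, the
variables $Y_i=wX_i-1$ are independent, with mean $0$ and variance $w$. For each
$t$, the large items of size at least $t$ are $a_1,\ldots,a_j$ for some
$0\le j\le|L|$, and then $N_{wR}(t)-N_L(t)=Y_1+\cdots+Y_j$. Therefore
\[
d(wR,L)\le\max_{0\le j\le|L|}|Y_1+\cdots+Y_j|
\qquad\text{and}\qquad
w\sigma-s=\sum_{i=1}^n a_iY_i .
\]
The total variances in these two expressions are $w|L|$ and $w\sum_i a_i^2$, and
both are at most $ws/\eps$. By Fact~\ref{kolmogorov} and~\eqref{w-range}, each
of the events $d(wR,L)>\eps s$ and $|w\sigma-s|>\eps s$ has probability at most
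\[
\frac{ws/\eps}{(\eps s)^2}=\frac{w}{\eps^3s}\le\frac1{20}.
\]
Also $\Pr[Q>20n/w]\le1/20$ by Markov's inequality. Together with the two events
for $T$, the failure probability is at most $5/20=1/4$.

If none of the five events occurs, then $Q=O(\eps^{-3}n/s)$ by~\eqref{w-range},
which gives the time bound. Moreover $w|R|\le|L|+d(wR,L)\le2s/\eps$. Hence
$|R|\le\eps s$ because $w\ge2/\eps^2$, and $|R|=O(\eps^{-4})$
by~\eqref{w-range}.
\end{proof}

\section{Main Results}\label{results-sec}

The algorithm in the following theorem and its proof are given in
Section~\ref{full-sec}.

\begin{theorem}[Main]\label{main-thm}
Let $\tau\in(0,1)$, and let $S$ be a list of $n$ items in $(0,1]$ with total size
$s$. With probability at least $3/4$, Sample-and-Scale$(\tau,n,S)$ outputs a
number $\app$ with
\[
\Opt(S)\le\app\le(1+\tau)\Opt(S)+1
\]
in $O\big(n/s+(1/\tau)^{O(1/\tau)}\big)$ time, where the constant in the outer
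$O$ depends on $\tau$. More precisely, with absolute constants, on this event
either
\begin{enumerate}
\item[(a)] the time is $O\big(\tau^{-3}n/s+(1/\tau)^{O(1/\tau)}\big)$, or
\item[(b)] $s=O(\tau^{-5})$, the algorithm reads the whole list, and the time is
$O(\tau^{-5}n/s)+2^{O(\tau^{-7})}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{main-thm} implies the main theorem of~\cite{BF10}, whose constant
also depends on $\tau$. Their sampling lemma has a factor depending on the
accuracy, and for bounded $s$ they call a linear time scheme that is analyzed for
constant accuracy and large $n$. The last term in (b) is our cost for that same
case, and we do not claim to bound it by $(1/\tau)^{O(1/\tau)}$ with absolute
constants. It is at most $n$ once $n\ge2^{C\tau^{-7}}$ for a suitable absolute
constant $C$. For such $n$ we also have $\tau^{-5}\le\log n$, so both cases meet
the bound of~\cite{BF10} even with an absolute constant.

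The next proposition shows that some dependence on $\tau$ in their bound is
unavoidable. It is not used in the proof of Theorem~\ref{main-thm}.

\begin{proposition}\label{constant-prop}
There is no absolute constant $C$ such that some algorithm, for all $\tau$ and
all lists with $n\ge4$, achieves $\Opt(S)\le\app\le(1+\tau)\Opt(S)+1$ within
$C\big(n(\log n)(\log\log n)/s+(1/\tau)^{C/\tau}\big)$ time with probability at
least $3/4$.
\end{proposition}

\begin{proof}
Let $n\to\infty$, $p=n^{-1/2}$ and $\tau=(\log n)^{-2/3}$. For
$q\in\{p,(1+4\tau)p\}$, let each size independently be $1$ with probability $q$
and $1/n$ otherwise. With probability $1-o(1)$, the number $K$ of ones lies in
$[(1-\tau)qn,(1+\tau)qn]$, by Chebyshev's inequality. Both $s$ and $\Opt(S)$ lie
in $[K,K+1]$. For large $n$ we have
$(1+\tau)((1+\tau)pn+1)+1<(1-\tau)(1+4\tau)pn$. So the supposed algorithm,
stopped after $r=O(\sqrt n(\log n)(\log\log n))$ steps, identifies $q$ with
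probability $3/4-o(1)$. But each newly read entry adds $O(\tau^2p)$ to the
relative entropy between its two possible views. The total is $O(r\tau^2p)=o(1)$,
which contradicts Pinsker's inequality~\cite{CT06}.
\end{proof}

\section{Deterministic Bounds for Packing}\label{det-sec}

The first lemma removes the small items from the problem.

\begin{lemma}\label{small-lemma}
Let $M=\max(\Opt(L),s)$. Then $M\le\Opt(S)\le M/(1-\eps)+1$.
\end{lemma}

\begin{proof}
The lower bound is clear. For the upper bound, add the small items one at a time
to an optimal packing of $L$, opening a bin only for an item that fits nowhere.
If no bin is opened, we use $\Opt(L)$ bins. Otherwise all bins but the last are
filled above $1-\eps$, and we use at most $s/(1-\eps)+1$ bins.
\end{proof}

The second lemma lets us replace $L$ by any nearby list.

\begin{lemma}\label{distance-lemma}
For any lists $A$ and $B$, we have $|\Opt(A)-\Opt(B)|\le d(A,B)$.
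\end{lemma}

\begin{proof}
Let $d=d(A,B)$. If the $(d+j)$-th largest item of $A$ has size $x$, where
$j\ge1$, then $N_B(x)\ge N_A(x)-d\ge j$. So $B$ has a $j$-th largest item, and
its size is at least $x$. Put the former item in the place of the latter in an
optimal packing of $B$, for every such $j$. At most $d$ items of $A$ remain, and
each gets its own bin. Thus $\Opt(A)\le\Opt(B)+d$, and the claim follows by
symmetry.
\end{proof}

The third lemma estimates the optimum of a repeated list.

\begin{definition}
Let $R=x_1,\ldots,x_m$ be a list of large items. A \emph{pattern} is a vector $c$
of $m$ nonnegative integers with $\sum_j c_jx_j\le1$. Let $\lambda(R)$ be the
value of the linear program
\[
\min\sum_c y_c\quad\text{subject to}\quad
\sum_c c_jy_c=1\ \ (j=1,\ldots,m),\qquad y\ge0,
\]
where $c$ ranges over all patterns. For the empty list, $\lambda(R)=0$.
\end{definition}

\begin{lemma}\label{lp-lemma}
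For every list $R$ of large items and every positive integer $w$,
\[
w\lambda(R)\le\Opt(wR)\le w\lambda(R)+|R| .
\]
The value $\lambda(R)$ can be computed in $(|R|+2)^{O(1/\eps)}$ time.
\end{lemma}

\begin{proof}
Take an optimal packing of $wR$, and let $y_c$ be the number of its bins with
pattern $c$, divided by $w$. This is a feasible solution of value $\Opt(wR)/w$.
Conversely, a basic optimal solution $y$ has at most $m=|R|$ nonzero entries.
Opening $\lceil wy_c\rceil$ bins with pattern $c$, for each $c$, provides at
least $w$ places for every $x_j$ and uses at most $w\lambda(R)+m$ bins.

A pattern holds fewer than $1/\eps$ items. So there are at most $(m+1)^{1/\eps}$
patterns, and all coefficients of the program are integers below $1/\eps$. We
list the patterns and solve the program in time polynomial in its size.
\end{proof}

\section{Full Sublinear Time Approximation Scheme}\label{full-sec}

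\noindent\textbf{Algorithm Sample-and-Scale$(\tau,n,S)$}

\noindent Input: $\tau\in(0,1)$ and a list $S$ of $n$ items.

\noindent Output: an estimate $\app$ of $\Opt(S)$.

\noindent Steps:
\begin{enumerate}
\item Let $\eps:=\tau/7$, and run Draw-Sample$(\eps,n,S)$.
\item If it outputs $(w,R,\sigma)$, let $Z:=w\cdot\max(\lambda(R),\sigma)$.
\item If it outputs ``scan'', read $S$, find $\Opt(L)$ by trying all partitions
of $L$, and let $Z:=\max(\Opt(L),s)$.
\item Output $\app:=Z/(1-3\eps)+1$.
\end{enumerate}
\noindent\textbf{End of Algorithm}

\begin{proof}[Proof of Theorem~\ref{main-thm}]
Assume the conclusion of Lemma~\ref{sampling-lemma}, which holds with probability
at least $3/4$. Let $M=\max(\Opt(L),s)$. We claim that
\begin{equation}\label{z-range}
(1-2\eps)M\le Z\le(1+\eps)M .
\end{equation}
In case (i), $Z=M$. In case (ii), Lemma~\ref{distance-lemma} gives
$|\Opt(wR)-\Opt(L)|\le\eps s$. Since $|R|\le\eps s$, Lemma~\ref{lp-lemma} then
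gives
\[
\Opt(L)-2\eps s\le w\lambda(R)\le\Opt(L)+\eps s .
\]
Together with $|w\sigma-s|\le\eps s$ and $s\le M$, this proves~\eqref{z-range}.

We have $(1-\eps)(1-2\eps)\ge1-3\eps$, and $1+\eps\le(1+7\eps)(1-3\eps)$ because
$\eps<1/7$. So Lemma~\ref{small-lemma} and~\eqref{z-range} give
\[
\Opt(S)\le\frac{M}{1-\eps}+1\le\frac{Z}{1-3\eps}+1
\le(1+7\eps)M+1\le(1+\tau)\Opt(S)+1 .
\]

Step 1 takes $O(\eps^{-3}n/s)$ time. In case (ii) we have $|R|=O(\eps^{-4})$, so
step 2 takes $(1/\eps)^{O(1/\eps)}$ time by Lemma~\ref{lp-lemma}. This is (a). In
case (i) we have $s=O(\eps^{-5})$, so reading $S$ takes $O(n)=O(\eps^{-5}n/s)$
time. Also $|L|\le s/\eps=O(\eps^{-6})$, so trying all partitions of $L$ takes
$2^{O(\eps^{-7})}$ time. This is (b). Since $n/s\ge1$, both bounds are $O(n/s)$
for fixed $\tau$.
\end{proof}

\section{Conclusions}

For fixed accuracy, the optimal number of bins can be estimated in $O(n/s)$ time,
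which meets the lower bound of Beigel and Fu. In particular, the level $s=n^b$ of
their hierarchy, for $0<b<1$, has an $O(n^{1-b})$ time scheme with no logarithmic
factors. We have not tried to optimize the dependence on $\tau$.

\begin{thebibliography}{99}

\bibitem{BBS09}
T.~Batu, P.~Berenbrink and C.~Sohler.
A sublinear-time approximation scheme for bin packing.
\emph{Theoretical Computer Science} 410 (2009), 5082--5092.

\bibitem{BF10}
R.~Beigel and B.~Fu.
A dense hierarchy of sublinear time approximation schemes for bin packing.
arXiv:1007.1260, 2010; ECCC report TR11-028.

\bibitem{BD85}
J.~L. Bruno and P.~J. Downey.
Probabilistic bounds for dual bin packing.
\emph{Acta Informatica} 22 (1985), 333--345.

\bibitem{CL91}
E.~G. Coffman, Jr. and G.~S. Lueker.
\emph{Probabilistic Analysis of Packing and Partitioning Algorithms}.
Wiley, 1991.

\bibitem{CV19}
G.~Cormode and P.~Vesel\'y.
Streaming algorithms for bin packing and vector scheduling.
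arXiv:1905.04897, 2019.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{DKLR00}
P.~Dagum, R.~Karp, M.~Luby and S.~Ross.
An optimal algorithm for Monte Carlo estimation.
\emph{SIAM Journal on Computing} 29 (2000), 1484--1496.

\bibitem{DJKS26}
K.~G. Darmasubramanian, S.~Jha, A.~Khan and K.~V.~N. Sreenivas.
Optimal online bin packing under prophet, random-order, and
learning-from-samples models.
arXiv:2612.34286, 2026; preliminary version in FOCS 2026.

\bibitem{Feller68}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~I,
third edition. Wiley, 1968.

\bibitem{FL81}
W.~Fernandez de la Vega and G.~S. Lueker.
Bin packing can be solved within $1+\epsilon$ in linear time.
\emph{Combinatorica} 1 (1981), 349--355.

\bibitem{FLP12}
B.~Fu, W.~Li and Z.~Peng.
Sublinear time approximate sum via uniform random sampling.
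arXiv:1202.6598, 2012.

\bibitem{GG61}
P.~C. Gilmore and R.~E. Gomory.
A linear programming approach to the cutting-stock problem.
\emph{Operations Research} 9 (1961), 849--859.

\bibitem{Huber13}
M.~Huber.
An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative
error distribution independent of the mean.
arXiv:1309.5413, 2013.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
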